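\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmax}{\rho^{\text{max}}}
\newcommand{\ropt}{\rho^{\text{opt}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
A Short Proof of Task Satisfaction for Coupled Multi-Agent Systems\\ under Shared Signal Temporal Logic Tasks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Lindemann and Dimarogonas showed that a decentralized feedback law makes a coupled multi-agent system satisfy local signal temporal logic tasks, provided that agents linked by task dependencies communicate and share one task and one admissible funnel. Their theorem assumes locally Lipschitz dynamics, input matrices of full row rank, bounded noise, and well-posed, strictly feasible tasks with smooth concave robustness functions. We give a short proof under the same assumptions. One chord inequality bounds the state from above and the robustness gradient from below. We then truncate the closed loop to a globally Lipschitz system and show that the truncation never acts. The proof needs no augmented system, no Lyapunov function, and no continuation of maximal solutions.
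\end{abstract}

\section{Introduction}
\label{sec:introduction}

Signal temporal logic \cite{maler} describes timed tasks for continuous signals, and space robustness \cite{donze} measures the margin by which a task is met. In \cite{single}, prescribed performance control \cite{ppc} was used to confine this margin to a shrinking funnel for a single agent. Lindemann and Dimarogonas \cite{source} carried the method over to coupled multi-agent systems; see also \cite{journal}. Later work treats distinct collaborative tasks with acyclic dependencies, by assume-guarantee contracts in \cite{liu} and by observers in \cite{zaccherini}. The main satisfaction result of \cite{source} is its Theorem~1. It states that all tasks are met, with continuous and bounded signals, when the agents of each dependency cluster communicate and share their task and funnel, and Assumptions \ref{ass:dyn}--\ref{ass:opt} below hold.

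The proofs in \cite{single,source} append the normalized errors to the state and construct a maximal solution on an open set. They then bound a transformed error by a Lyapunov argument, pull this bound back to a compact set of states, and apply a continuation lemma. For tracking errors, funnel control \cite{irs} offers a shorter way to the bound, namely a crossing argument for the normalized error. The closest proof of this kind that we know is that of \cite[Corollary~1]{lanza}. It still starts from a maximal solution that has to be continued. Moreover, its funnel is a ball around a reference, so the geometric facts needed for a general concave robustness function are not at issue there.

We prove \cite[Theorem~1]{source} in full, using only one external result about differential equations: the Picard--Lindel\"of theorem for globally Lipschitz fields. There are two simplifications. First, a single chord inequality supplies both geometric facts, boundedness of the funnel and a lower bound on the gradient. Second, we solve a truncated closed loop, for which global existence is immediate. One crossing argument then gives existence, uniqueness, and the funnel constraint together, for all clusters at once. The tools are classical, and we claim only their combination. The chord inequality is the Slater-point argument behind Robinson's error bound \cite{robinson}. Truncation is standard in the method of lower and upper solutions \cite{decoster}, and a clipped funnel gain appears for another purpose in \cite{lanza}. The estimate that high gain dominates the drift is shared with the earlier proofs. The hybrid repair scheme of \cite{source} is not treated.

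Section \ref{sec:preliminaries} fixes notation, and Section \ref{sec:problem} lists the assumptions. Section \ref{sec:solution} contains the theorem and its proof, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

Vectors are bold and $\|\cdot\|$ is the Euclidean norm. A solution of a differential equation is a locally absolutely continuous function on an interval $[0,\tau)$, $0<\tau\le\infty$, that satisfies the equation almost everywhere.

\begin{lemma}[Picard--Lindel\"of]\label{lem:picard}
Let $H:\R^N\times\R_{\ge0}\to\R^N$ be continuous and globally Lipschitz in its first argument, uniformly in time. Let $\bw:\R_{\ge0}\to\R^N$ be bounded and measurable. For each initial value, $\dot{\bx}=H(\bx,t)+\bw(t)$ has a solution on $\R_{\ge0}$, and every other solution is a restriction of it.
\end{lemma}

This is \cite[Theorem~3.2]{khalil} on each interval $[0,T]$, applied to the unknown $\bx(t)-\int_0^t\bw(s)\,ds$.

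\subsection{Signal Temporal Logic (STL)}

A predicate $\mu$ with predicate function $h$ is true at $\by$ if $h(\by)\ge0$. The robustness of $\mu$ is $h$, and that of $\neg\mu$ is $-h$. A non-temporal formula $\psi$ is a conjunction of predicates and negated predicates. If these have robustness functions $h_1,\dots,h_q$, the smoothed robustness of $\psi$ is
\begin{align*}
\rho^\psi(\by):=-\ln\sum_{k=1}^q e^{-h_k(\by)}\le\min_k h_k(\by).
\end{align*}
Hence $\psi$ is true wherever $\rho^\psi>0$. A signal $\by$ satisfies $G_{[a,b]}\psi$ if $\psi$ is true at $\by(t)$ for all $t\in[a,b]$, and it satisfies $F_{[a,b]}\psi$ if this holds for some $t\in[a,b]$. For continuous signals, the robustness of these formulas is
\begin{align*}
\rho^{G_{[a,b]}\psi}(\by,0)&:=\min_{t\in[a,b]}\rho^\psi(\by(t)),\\
\rho^{F_{[a,b]}\psi}(\by,0)&:=\max_{t\in[a,b]}\rho^\psi(\by(t)).
\end{align*}
In both cases, positive robustness implies satisfaction.

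\subsection{Multi-Agent Systems with Local Tasks}

Agents $v_1,\dots,v_M$ have states $\bx_i\in\R^n$, stacked into $\bx\in\R^{nM}$, and inputs $\bu_i\in\R^{m_i}$. They evolve according to
\begin{align}\label{eq:system}
\dot{\bx}_i=f_i(\bx_i)+f_i^{\text{c}}(\bx)+g_i(\bx_i)\bu_i+\bw_i,
\end{align}
where the noise $\bw_i$ is a measurable signal with values in a bounded set $\mathcal{W}_i$.

\begin{assumption}\label{ass:dyn}
All $f_i$, $f_i^{\text{c}}$, and $g_i$ are locally Lipschitz, and $g_ig_i^T$ is positive definite everywhere.
\end{assumption}

Agent $v_i$ has a task $\phi_i$ that depends on a set $\mathcal{V}_{\phi_i}$ of agents, which includes $v_i$. The stacked state of these agents is $\bx_{\phi_i}$. Join $v_i$ and $v_j$ by an edge whenever $v_j\in\mathcal{V}_{\phi_i}$. The connected components of this undirected graph are the \emph{maximal dependency clusters}. The couplings $f_i^{\text{c}}$ may act across clusters. The tasks are \emph{globally satisfied} if $\bx_{\phi_i}$ satisfies $\phi_i$ for every $i$.

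\section{Problem Statement}
\label{sec:problem}

Each task has the form
\begin{align}\label{eq:task}
\phi_i=G_{[a_i,b_i]}\psi_i\quad\text{or}\quad\phi_i=F_{[a_i,b_i]}\psi_i,
\end{align}
with $0\le a_i\le b_i<\infty$ and $\psi_i$ non-temporal. The remaining assumptions, numbered as in \cite{source}, apply to every $i$.

\begin{assumption}\label{ass:smooth}
The function $\rho^{\psi_i}$ is smooth, in the sense that it has a locally Lipschitz gradient.
\end{assumption}

This is the regularity that the proof in \cite{source} draws from its smoothness assumption.

\begin{assumption}\label{ass:concave}
The function $\rho^{\psi_i}$ is concave, and $\psi_i$ is well-posed: for some $C>0$, $\psi_i$ is true only at points of norm at most $C$.
\end{assumption}

\begin{assumption}\label{ass:opt}
The task is strictly feasible, that is, $\ropt_i:=\sup\rho^{\psi_i}>0$.
\end{assumption}

\begin{problem}\label{problem}
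Suppose that the agents of each cluster have the same task. Show that the feedback law of \cite{source}, recalled below, keeps all signals bounded and places each $\rho^{\phi_i}(\bx_{\phi_i},0)$ between the design values $r_i>0$ and $\rmax_i$.
\end{problem}

\section{Proposed Problem Solution}
\label{sec:solution}

\subsection{The Prescribed Performance Controller}

The controller and its parameters are those of \cite{source}. Define
\begin{align*}
\gamma_i(t)&:=(\gamma_i^0-\gamma_i^\infty)e^{-l_it}+\gamma_i^\infty,\\
\xi_i(\bx_{\phi_i},t)&:=\big(\rho^{\psi_i}(\bx_{\phi_i})-\rmax_i\big)/\gamma_i(t),\\
S(\xi)&:=\ln\big(-(\xi+1)/\xi\big).
\end{align*}
The map $S$ is a smooth increasing bijection from $(-1,0)$ onto $\R$. The condition $\xi_i\in(-1,0)$ describes the funnel
\begin{align}\label{eq:funnel}
\rmax_i-\gamma_i(t)<\rho^{\psi_i}(\bx_{\phi_i})<\rmax_i,
\end{align}
inside which agent $v_i$ applies
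\begin{align}\label{eq:control}
\bu_i:=-\epsilon_i\,g_i(\bx_i)^T\frac{\partial\rho^{\psi_i}(\bx_{\phi_i})}{\partial\bx_i},\qquad\epsilon_i:=S(\xi_i).
\end{align}
With $\rho_i^0:=\rho^{\psi_i}(\bx_{\phi_i}(0))$, the parameters are subject to
\begin{align}
&t_i^*\in[a_i,b_i],\ \text{ with } t_i^*=a_i\text{ if }\phi_i=G_{[a_i,b_i]}\psi_i,\label{eq:p1}\\
&\max(0,\rho_i^0)<\rmax_i<\ropt_i,\quad 0<r_i<\rmax_i,\label{eq:p2}\\
&\gamma_i^0>\rmax_i-\rho_i^0,\ \text{ with }\gamma_i^0\le\rmax_i-r_i\text{ if }t_i^*=0,\label{eq:p3}\\
&0<\gamma_i^\infty\le\min(\gamma_i^0,\rmax_i-r_i),\label{eq:p4}\\
&\begin{cases}
l_i\ge0&\text{if }\gamma_i^0\le\rmax_i-r_i,\\
l_i=\frac{1}{t_i^*}\ln\frac{\gamma_i^0-\gamma_i^\infty}{\rmax_i-r_i-\gamma_i^\infty}&\text{otherwise.}
\end{cases}\label{eq:p5}
\end{align}
In the second case of \eqref{eq:p5}, $t_i^*>0$ by \eqref{eq:p3}, and $\gamma_i^\infty<\rmax_i-r_i$ is understood, since otherwise $l_i$ is undefined.

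\subsection{Global and Local Satisfaction Guarantees}

The following is \cite[Theorem~1]{source}, stated with strict inequalities.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:dyn}--\ref{ass:opt} hold for the system \eqref{eq:system} and the tasks \eqref{eq:task}. Suppose that the agents of each maximal dependency cluster can communicate, have the same task, and use the same parameters, chosen as in \eqref{eq:p1}--\eqref{eq:p5}. Then, under \eqref{eq:control}, the closed loop has a unique solution for each noise signal. This solution is defined on $\R_{\ge0}$, and
\begin{align}\label{eq:claim}
0<r_i<\rho^{\phi_i}(\bx_{\phi_i},0)<\rmax_i\quad\text{for all }i.
\end{align}
In particular, the tasks are globally satisfied. The signals $\bx$, $\xi_i$, $\epsilon_i$, and $\bu_i$ are continuous and bounded.

\begin{proof}
Step A treats the geometry of the funnel, and Step B finds the sign of $\dot\xi$ near its boundary. Step C constructs the solution, and Step D reads off \eqref{eq:claim}.

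Write the closed loop as $\dot{\bx}=H(\bx,t)+\bw$. It is defined on the set $\mathcal{F}$ of pairs $(\bx,t)$ at which \eqref{eq:funnel} holds for all $i$. By \eqref{eq:p2} and \eqref{eq:p3}, $(\bx(0),0)\in\mathcal{F}$.

The common task of a cluster depends on each member and on no other agent. So all members have the same $\bx_{\phi_i}$, namely the stacked state $\by$ of the cluster, and the same $\rho:=\rho^{\psi_i}$, $\xi$, and $\epsilon$. We drop the index and choose constants separately for each cluster. Stacking \eqref{eq:system} gives
\begin{align}\label{eq:cluster}
\dot{\by}=\bd-\epsilon\,Q\nabla\rho(\by),
\end{align}
where $\bd$ stacks the vectors $f_i+f_i^{\text{c}}+\bw_i$ and $Q$ is block diagonal with blocks $g_ig_i^T$.

\emph{Step A:} By \eqref{eq:p2}, we can fix $\bz$ with $\rho(\bz)>\rmax$. If $\rho(\by)\le\rmax$, the segment from $\bz$ to $\by$ contains a point $\bp$ with $\rho(\bp)=\rmax$. Since $\rmax>0$, both $\bz$ and $\bp$ have norm at most $C$. Concavity along the segment gives
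\begin{align}\label{eq:chord}
\|\nabla\rho(\by)\|\ge\frac{\rho(\bz)-\rho(\by)}{\|\bz-\by\|}\ge\frac{\rho(\bz)-\rho(\bp)}{\|\bz-\bp\|}\ge\kappa,
\end{align}
where $\kappa:=(\rho(\bz)-\rmax)/(2C)>0$. On $\mathcal{F}$ we also have $\rho(\by)>\rmax-\gamma^0$, so \eqref{eq:chord} yields $\|\bz-\by\|\le2C+\gamma^0/\kappa$. The clusters partition the agents. Hence one closed ball $\mathcal{B}\subset\R^{nM}$ contains $\bx$ for all $(\bx,t)\in\mathcal{F}$.

\emph{Step B:} By compactness, there are $D,\lambda>0$ such that $\|\bd\|\le D$ and $Q\succeq\lambda I$ on $\mathcal{B}$. Also, $|\dot\gamma|\le l\gamma^0$. Put
\begin{align}\label{eq:E}
E:=\frac{D\kappa+l\gamma^0}{\lambda\kappa^2}.
\end{align}
Along a closed-loop solution, differentiating $\gamma\xi=\rho-\rmax$ and using \eqref{eq:cluster} gives
\begin{align*}
\gamma\dot\xi=\big(\nabla\rho^T\bd-\xi\dot\gamma\big)-\epsilon\,\nabla\rho^TQ\nabla\rho.
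\end{align*}
As $|\xi|<1$ and $\|\nabla\rho\|\ge\kappa$, the term in parentheses has modulus at most
\begin{align*}
D\|\nabla\rho\|+l\gamma^0\le E\lambda\|\nabla\rho\|^2\le E\,\nabla\rho^TQ\nabla\rho.
\end{align*}
Since $\nabla\rho^TQ\nabla\rho>0$, it follows that, almost everywhere,
\begin{align}\label{eq:sign}
\epsilon>E\ \Rightarrow\ \dot\xi<0,\qquad\epsilon<-E\ \Rightarrow\ \dot\xi>0.
\end{align}

\emph{Step C:} Choose $K>\max(E,|\epsilon(0)|)$, and let $\mathcal{T}\subset\mathcal{F}$ be the set on which $|\epsilon|<K$ for every cluster. Define $\bar H$ on $\R^{nM}\times\R_{\ge0}$ by two changes in the formula for $H$: replace $\bx$ by its nearest point in $\mathcal{B}$, and replace the argument of $S$ by its nearest point in $[S^{-1}(-K),S^{-1}(K)]$. Then $\bar H=H$ on $\mathcal{T}$. Both projections are $1$-Lipschitz, locally Lipschitz functions are bounded and Lipschitz on compact sets, and $\gamma\ge\gamma^\infty>0$. So Lemma~\ref{lem:picard} applies to $\dot{\bx}=\bar H(\bx,t)+\bw$.

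Take a solution from $\bx(0)$ of either the original or the truncated equation. Suppose that $(\bx(t),t)$ first leaves $\mathcal{T}$ at time $t_1$. Then $t_1>0$, the original equation holds on $[0,t_1)$, and $\epsilon(t_1)=\pm K$ for some cluster. If $\epsilon(t_1)=K$, then $\epsilon>E$ on an interval $[t_0,t_1]$ with $t_0<t_1$. By \eqref{eq:sign}, $\xi$ decreases on this interval. Thus $\epsilon(t_0)>K$, which contradicts the choice of $t_1$. The case $\epsilon(t_1)=-K$ is symmetric.

Hence no solution of either equation leaves $\mathcal{T}$, and the two equations have the same solutions. By Lemma~\ref{lem:picard}, the closed loop has a unique solution, defined on $\R_{\ge0}$. Along it, $\bx\in\mathcal{B}$, $\xi\in(-1,0)$, and $|\epsilon|<K$. These signals, and therefore the inputs \eqref{eq:control}, are continuous and bounded.

\emph{Step D:} We have $\gamma(t^*)\le\rmax-r$. In the first case of \eqref{eq:p5} this follows from $\gamma\le\gamma^0$, and in the second case substitution gives equality. Since $\gamma$ is non-increasing, \eqref{eq:funnel} shows that $\rho(\by(t))>r$ for $t\ge t^*$, while $\rho(\by(t))<\rmax$ for all $t$. For an always-task, take the minimum over $[a,b]$ and use $t^*=a$. For an eventually-task, take the maximum and use $t^*\in[a,b]$. Both give \eqref{eq:claim}.
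\end{proof}
\end{theorem}

\begin{remark}
Step A proves two facts that the proof in \cite{source} passes over. Boundedness of the funnel is asserted there, although well-posedness speaks only about points at which $\psi_i$ is true. Also, the gradient is bounded from below there agent by agent. Such constant bounds can all be zero: for $\rho=1-x_1^2-x_2^2$, each partial derivative vanishes somewhere on every nonempty level set. Inequality \eqref{eq:chord} bounds the gradient of the whole cluster instead.
\end{remark}

\begin{remark}
Letting $K$ decrease gives $|\epsilon(t)|\le\max(E,|\epsilon(0)|)$, with $E$ as in \eqref{eq:E}. The exit argument applies to any field that equals $H$ on $\mathcal{T}$. So the gain in \eqref{eq:control} may be saturated at any level above this bound without changing the trajectory.
\end{remark}

Because the noise need only be measurable, Theorem~\ref{thm:main} also covers a group that collaborates while other agents act independently. This is the situation of \cite[Theorem~2]{source}.

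\begin{corollary}\label{cor:group}
Let the agents in $\mathcal{V}_\phi$ share the task $\phi$, meet the hypotheses of Theorem~\ref{thm:main} as one cluster, and apply \eqref{eq:control}. Let their couplings $f_i^{\text{c}}$ be bounded, and let the other agents use arbitrary inputs. Along any solution of the overall system on $[0,\tau)$, the signals of the group are restrictions of continuous and bounded signals on $\R_{\ge0}$ that obey \eqref{eq:funnel} and \eqref{eq:claim}. In particular, $\phi$ is satisfied if $\tau=\infty$.

\begin{proof}
Regard $f_i^{\text{c}}(\bx(t))+\bw_i(t)$, extended by zero for $t\ge\tau$, as the noise of $v_i$. The group is then a system of the form \eqref{eq:system} on its own, and Theorem~\ref{thm:main}, including its uniqueness statement, applies.
\end{proof}
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of \cite[Theorem~1]{source} under its original hypotheses. Concavity and well-posedness enter through one chord inequality, and the dynamics enter through one sign estimate. Truncation reduces existence and uniqueness to the globally Lipschitz case. The argument relies on a common task and a common funnel in each cluster, since these make all members use the same gain in \eqref{eq:cluster}. It makes no claim about clusters with conflicting tasks.

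\end{document}
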